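\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathrm{Prob}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Long memory of hubs in sparse Boolean networks with bi-directional links}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Closures of the dynamic cavity method rest on the premise that nodes forget their past within a few time-steps. We study how short this memory can be in the noisy linear threshold model with $\{0,1\}$ variables, zero thresholds and unbiased $\pm1$ couplings. The networks are random graphs with degree distribution $p_k\asymp k^{-\gamma-1}$, in the limit of large size. For symmetric couplings and $\gamma>2$, we prove that the site-averaged auto-covariance is not summable anywhere in an explicit uniqueness regime. This regime contains every positive noise level for the fat-tailed bi-directional ensemble simulated by Torrisi, K\"uhn and Annibale. For $\gamma>3$ and sufficiently high noise we find the exact decay exponent of the Pearson auto-correlation: at lag $2\tau$ it equals $\tau^{-\alpha+o(1)}$, where $\alpha=\E[P(1-P)]/\E[P^2]<1$ and $P$ is the cavity activation probability. Under the same two conditions, antisymmetric couplings lock hubs into an oscillation of period four. The modulus of the site-averaged auto-covariance, averaged over lags up to $\tau$, is then at least of order $(\log\tau)^{1-\gamma}$. On subcritical graphs this order is exact, and one standard closure of the one-time approximation has an asymptotic error of at least $1/6$ on at least half of the large hubs.
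\end{abstract}

\section{Introduction}

Networks of noisy binary threshold units are used to model gene regulation, neural activity and other collective processes. On sparse graphs their dynamics can be analysed by the dynamic cavity method \cite{neri}. When links are bi-directional, a node receives echoes of its own past, and the cavity messages become distributions over whole trajectories. Practical calculations therefore compress this history. The one-time approximation (OTA) retains a single step \cite{neri,aurell,zhang}. Matrix-product methods retain a hidden state of fixed dimension, and have recently been extended to stationary states \cite{barthel,crotti}. The accuracy of both approaches is attributed to the decay of temporal correlations.

Torrisi, K\"uhn and Annibale \cite{tka} made the OTA tractable for Boolean networks with fat-tailed degrees, and reported two observations about unbiased couplings. First, symmetric interactions favour the active state and antisymmetric ones favour the inactive state. Second, the site-averaged auto-correlation dies out within a few steps in both cases. They took the second observation as the justification of the OTA, and suggested improving the approximation by retaining more steps. The equilibrium state of the symmetric model was subsequently analysed in Ref.~\cite{hurry}.

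Rare regions are a well-known source of slow relaxation, both on lattices \cite{randeria,cesi} and on networks \cite{munoz}. The idea that a node of large degree acts as such a region appears in work on the contact process \cite{chatterjee} and on Ising dynamics \cite{mossel}. In a mean-field theory of rate networks, Zenari et al.~\cite{zenari} trace a diversity of time scales to an effective self-coupling proportional to the degree. Cycles of period four are classical for deterministic antisymmetric networks of spins \cite{goles}. We are not aware of a previous determination of the long-time decay for the Boolean model, in either symmetry class. This model has a feature that spins lack: an inactive node sends no signal at all.

In this paper we prove lower bounds on the memory of the model of Ref.~\cite{tka} in the limit of large networks, together with matching upper bounds in part of the parameter range. For symmetric couplings, in a regime where the equilibrium cavity equations have a unique solution, the auto-correlation is bounded below by a power law. The bias towards activity forces the exponent below one, so the first observation above rules out a finite mean correlation time. At high noise, and when degrees have a finite third moment, we identify the exponent exactly. Under the same conditions, antisymmetric couplings give a much slower, logarithmic decay. It is caused by an echo that returns after four steps.

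Sec.~2 defines the model and reduces the symmetric case to a tree. Sec.~3 treats symmetric interactions. Sec.~4 treats antisymmetric interactions and compares the outcome with the OTA. Sec.~5 discusses the results and their limits. Two appendices contain the high noise expansion and the recursion behind the upper bound of Sec.~3.

\section{Cavity description of networks with bi-directional links}

\paragraph{Parameters of the model}
The degrees $k_i$ of $N$ nodes are drawn independently from a law with
\[
c_-k^{-\gamma-1}\le p_k\le c_+k^{-\gamma-1}\quad(k\ge1),\qquad p_0=0,\qquad \gamma>2,
\]
where $c_\pm>0$. Half-edges are paired uniformly, with one discarded if their number is odd. Loops are deleted and multiple links are merged. Every link carries an independent fair sign $J_{ij}=\pm1$, with $J_{ji}=J_{ij}$ in the symmetric case and $J_{ji}=-J_{ij}$ in the antisymmetric case. The states $n_i\in\{0,1\}$ are updated in parallel,
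\[
n_i(t+1)=\Theta\Big(\sum_jJ_{ij}n_j(t)-z_i(t)\Big),\qquad
\Prob[z_i(t)<x]=\Phi(\beta x),\qquad \Phi(x)=\frac1{1+e^{-x}},
\]
with independent noise variables and $0<\beta<\infty$.

We work in the unique stationary state. Angle brackets, $\Var$ and $\Cov$ refer to a fixed network, and $\E$ is the average over graphs and signs. Put $P_i=\langle n_i\rangle$ and
\[
C_i(\tau)=\Cov\big(n_i(0),n_i(\tau)\big),\qquad \rho_i(\tau)=\frac{C_i(\tau)}{C_i(0)}.
\]
The site averages are $\bar C_N=\E\,N^{-1}\sum_iC_i$ and $\bar\rho_N=\E\,N^{-1}\sum_i\rho_i$. We always let $N\to\infty$ before $\tau\to\infty$. The letters $c$ and $A$ denote positive constants that may depend on $(p_k)$ and $\beta$.

We use the standard fact that a ball of fixed radius around a uniformly chosen node converges in total variation to the corresponding ball of a Galton--Watson tree \cite{hofstad}. The root $o$ has $k$ children with probability $p_k$. Every other node has $k$ children with probability
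\[
q_k=\frac{(k+1)p_{k+1}}{\sum_l l\,p_l},\qquad\text{with mean }\nu=\sum_kk\,q_k<\infty .
\]
Here $q_0,q_1>0$, and $\sum_kk^2q_k<\infty$ if $\gamma>3$. We write $\eps_j=J_{vj}$ when $j$ is a child of $v$. The graph is called subcritical if $\nu<1$. The fat-tailed bi-directional ensemble of Ref.~\cite{tka} has $p_k=k^{-4}-(k+1)^{-4}$, so that $\gamma=4$ and $\nu=2\zeta(3)/\zeta(4)-2\approx0.22$.

\paragraph{Reduction to the tree}
Until the end of Sec.~3 the couplings are symmetric and
\begin{equation}
\nu\tanh(\beta/4)<1. \label{eq:uniq}
\end{equation}
This holds for all $\beta$ when $\nu\le1$. The cavity equations on the tree are
\begin{equation}
P_v=\Phi(y_v),\qquad y_v=\sum_{j\text{ child of }v}\log m_j(\beta),\qquad m_j(u)=1-P_j+P_je^{\eps_ju}. \label{eq:cav}
\end{equation}
The \emph{cut tree} consists of the nodes of depth at most $L$. Its Gibbs weight has a factor $e^{\beta\eps_jn_vn_j}$ for each link and a factor $e^{y_vn_v}$ for each node at depth $L$. With these boundary fields, $P_v$ is the activation probability of $v$ in its own subtree.

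Let $X$ and $Y$ be the states at even and odd depth. Two time-steps act on functions of $X$ through the operator $Kg=\langle\langle g|Y\rangle|X\rangle$. With $f=n_o-P_o$, set $C_o(2\tau)=\langle fK^\tau f\rangle$ and $\rho_o(2\tau)=C_o(2\tau)/C_o(0)$. These numbers do not depend on $L>2\tau$.

\begin{lemma}\label{lem:limit}
Equations~\eqref{eq:cav} have almost surely a unique solution. The limits $\bar C=\lim_N\bar C_N$ and $\bar\rho=\lim_N\bar\rho_N$ exist. They vanish at odd lags, and $\bar C(2\tau)=\E C_o(2\tau)$, $\bar\rho(2\tau)=\E\rho_o(2\tau)$.
\end{lemma}

\begin{proof}
As $P_j$ ranges over $[0,1]$, $\log m_j(\beta)$ ranges over an interval of length $\beta$. Its derivative with respect to $y_j$ is $\Phi(y_j+\beta\eps_j)-\Phi(y_j)$, of modulus at most $\tanh(\beta/4)$. Suppose that $v$ has $Z_L$ descendants $L$ levels below it. Arbitrary boundary values there confine $y_v$ to an interval of length at most $\beta\tanh^{L-1}(\beta/4)Z_L$. These intervals are nested, and their mean length tends to zero by~\eqref{eq:uniq}. This proves existence and uniqueness. It also shows that the Gibbs marginal on a fixed ball becomes independent of distant boundary conditions.

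On the finite graph, the pair $(\mathbf n(0),\mathbf n(1))$ has weight $\exp(\beta\sum_{i,j}n_i(0)J_{ij}n_j(1))$ \cite{peretto}. This is a Gibbs measure on the bipartite double cover, whose nodes are $(i,0)$ and $(i,1)$. A tree-like ball around $i$ lifts to two disjoint copies, centred at $(i,0)$ and $(i,1)$.

For even $t$, the local function $\langle n_i(t)|\mathbf n(0)\rangle$ lives in the first copy, so its covariance with $n_i(0)$ approaches the tree value. For odd $t$ it lives in the second copy, and the covariance tends to zero by insensitivity to boundary conditions. Since $C_i(0)\ge\Phi(-\beta k_i)^2$ and $|\rho_i|\le1$, bounded convergence applies to both averages.
\end{proof}

\paragraph{Bias of the cavity probabilities}
The pairs $(\eps_j,P_j)$ attached to the children of a node are independent copies of a pair $(\eps,P)$, and $\eps$ is independent of $P$. We drop the index $j$ for a generic copy, and define
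\begin{equation}
\alpha=\frac{\E[P(1-P)]}{\E[P^2]}. \label{eq:alpha}
\end{equation}
In the variables $x=2P-1=\tanh(y/2)$ and $\lambda=\tanh(u/2)$,
\begin{equation}
m(u)=\frac{1+\eps x\lambda}{1-\eps\lambda},\qquad
\E\frac1{m(u)}=1+\lambda^2\,\E\frac{x+x^2}{1-x^2\lambda^2},\qquad
1-\alpha=\frac{2\,\E(x+x^2)}{\E(1+x)^2}. \label{eq:ident}
\end{equation}
The product of $m(\beta)$ over the two values of $\eps$ is
\begin{equation}
1+2P(1-P)(\cosh\beta-1)>1. \label{eq:pair}
\end{equation}

\begin{lemma}\label{lem:bias}
We have $0<\alpha<1$, $\E\log m(\beta)>0$, and $\E[1/m(u)]>1$ for all $u>0$.
\end{lemma}

\begin{proof}
The second claim follows from~\eqref{eq:pair}. Now reverse the signs of all links from a node to its children. This preserves the law of the tree and changes $y$ into some $y'$. By~\eqref{eq:pair}, $y+y'\ge0$, strictly if the node has a child. Hence $\E x^2>0$, and every bounded odd increasing function of $x$ has non-negative mean. Apply this to $x$ and to $x/(1-x^2\lambda^2)$ in~\eqref{eq:ident}. Finally, $\alpha>0$ because $0<P<1$.
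\end{proof}

\section{Power-law memory for symmetric interactions}

The following picture, which is not used in the proofs, explains the ratio~\eqref{eq:alpha}. While a hub of degree $k$ is inactive, its neighbours do not feel it. Its local field then has a frozen part of variance $k\,\E[P^2]$ and a fluctuating part of variance $k\,\E[P(1-P)]$. The hub stays inactive for a time $\tau$ if the frozen part is below $-(2k\,\E[P(1-P)]\log\tau)^{1/2}$. In the Gaussian approximation this has probability about $\tau^{-\alpha}$. The degrees needed are only logarithmic in $\tau$, so their rarity does not affect the exponent.

\subsection{Lower bound}

\begin{theorem}\label{thm:lower}
Let the couplings be symmetric, let $\gamma>2$, and assume~\eqref{eq:uniq}. Then $\alpha<1$, and there is $\kappa\in(0,1)$, defined in the proof, such that
\[
\bar\rho(2\tau)\ge\tau^{-\alpha-o(1)},\qquad \bar C(2\tau)\ge\tau^{-\kappa-o(1)}\qquad(\tau\to\infty).
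\]
In particular $\sum_\tau\bar\rho(\tau)=\sum_\tau\bar C(\tau)=\infty$.
\end{theorem}

\begin{proof}
The operator $K$ is self-adjoint with spectrum in $[0,1]$. Hence $\rho_o(2\tau)$ is non-negative, non-increasing, and at least $1-\tau(1-\rho_o(2))$.

Let the root have $k$ children and local field $h=\sum_j\eps_jn_j$. Put
\[
M(u)=\prod_{j=1}^km_j(u)=\langle e^{uh}\,|\,n_o=0\rangle,\qquad\text{so that}\quad \frac{P_o}{1-P_o}=M(\beta).
\]
By stationarity, $C_o(0)-C_o(2)$ is the probability that $n_o(0)=0$ and $n_o(2)=1$. This equals $(1-P_o)\langle\Phi(\beta h)|n_o=0\rangle$. Since $\Phi(\beta h)\le e^{uh}$ for $0\le u\le\beta$,
\begin{equation}
\rho_o(2\tau)\ge1-\tau M(u)\big(1+1/M(\beta)\big). \label{eq:trap}
\end{equation}

Fix $s\in(0,1]$ and $u\in(0,\beta]$. Let $Q$ be the law of $(\eps,P)$ tilted by $m(u)^{-s}$, and set
\[
\Lambda=\log\E\,m(u)^{-s},\qquad a=-\E_Q\log m(u),\qquad b=\E_Q\log m(\beta).
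\]
Suppose that $a>0$ and $b\ge0$. Consider the event
\[
|\log M(u)+ak|\le2\beta\sqrt k,\qquad|\log M(\beta)-bk|\le2\beta\sqrt k .
\]
As $|\log m|\le\beta$, Chebyshev's inequality gives this event probability at least $1/2$ under $Q^{\otimes k}$. The original law has density $e^{k\Lambda}M(u)^s$ with respect to $Q^{\otimes k}$. The original probability is therefore at least $\frac12\exp(-(sa-\Lambda)k-2\beta\sqrt k)$.

On this event, \eqref{eq:trap} gives $\rho_o(2\tau)\ge1-2\tau e^{-ak+4\beta\sqrt k}$. This is at least $1/2$ for a suitable $k=a^{-1}\log\tau+O(\sqrt{\log\tau})$. For this degree $p_k=\tau^{-o(1)}$, and so
\begin{equation}
\bar\rho(2\tau)\ge\tau^{-(s-\Lambda/a)-o(1)}. \label{eq:tilt}
\end{equation}
If $b=0$, then also $C_o(0)\ge\frac14e^{-2\beta\sqrt k}$ on the event, and \eqref{eq:tilt} holds for $\bar C$ as well. It remains to choose $s$ and $u$.

For $\bar\rho$, take $s=\alpha$ and $u$ small. We have $\log m(u)=\eps Pu+\frac12P(1-P)u^2+O(u^3)$. With~\eqref{eq:alpha} this gives
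\[
\Lambda=O(u^3),\qquad a=\tfrac12\E[P(1-P)]u^2+O(u^3).
\]
Moreover $b\to\E\log m(\beta)>0$ as $u\to0$. Thus \eqref{eq:tilt} applies, with exponent $\alpha+O(u)$, and $u$ can be taken arbitrarily small.

For $\bar C$, take $s=1$. Lemma~\ref{lem:bias} gives $\Lambda>0$. Jensen's inequality for $z\log z$, applied to the non-constant variable $1/m(u)$, gives $a>\Lambda$. The continuous function $b(u)$ is positive near $u=0$, and $b=-a<0$ at $u=\beta$. Choose a zero of $b$, and put $\kappa=1-\Lambda/a$ there.
\end{proof}

This has a consequence for simulations. Estimate each $P_i$ by a time average over $t_s$ stationary steps. As $N\to\infty$, the site-averaged mean square error tends to $t_s^{-2}\sum_{t,t'}\bar C(|t-t'|)$. Under the assumptions of Theorem~\ref{thm:lower} this is at least $t_s^{-\kappa-o(1)}$, so the usual rate $1/t_s$ fails.

\subsection{Exact exponent at high noise}

An upper bound must control every arrangement of hubs, including chains of hubs that slow each other down. The next theorem shows that no such arrangement changes the exponent. The graph may have a giant component.

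\begin{theorem}\label{thm:exact}
Let the couplings be symmetric and $\gamma>3$. There is $\beta_0>0$, depending only on $(p_k)$, such that for $0<\beta\le\beta_0$ we have $4\bar C(2\tau)\le\bar\rho(2\tau)\le A\tau^{-\alpha}$ for all $\tau\ge1$. Consequently
\[
\lim_{\tau\to\infty}\frac{\log\bar\rho(2\tau)}{\log\tau}=-\frac{\E[P(1-P)]}{\E[P^2]} .
\]
As $\beta\to0$, both $\alpha$ and $\kappa$ equal $1-\nu\beta^2/4+o(\beta^2)$.
\end{theorem}

Thus the exponent tends to one as the noise increases, although there is no memory at all at $\beta=0$. The proof uses two lemmas, which are proved in Appendices~\ref{app:high} and~\ref{app:rec}.

\begin{lemma}\label{lem:high}
Let $\gamma>3$. The expansions of $\alpha$ and $\kappa$ in Theorem~\ref{thm:exact} hold. For all sufficiently small $\beta$, we have $\E\,m(u)^{-\alpha}\le1$ for every $u\in[0,\beta]$.
\end{lemma}

For a node $v$ of the cut tree, consider its subtree alone, with an additional factor $e^{rn_v}$ in the weight. Define the integrated correlation time
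\[
I_v=\sup_{|r|\le\beta}\ \sum_{\tau\ge0}\rho_v(2\tau),
\]
where $\rho_v$ is computed in this finite system. A node without children has $I_v=1$.

\begin{lemma}\label{lem:rec}
Let $\beta\le1$ and let $v$ have $k\ge1$ children. With $M(u)=\prod_jm_j(u)$,
\[
I_v\le2+25\beta^2\sqrt k\,B\sum_{j=1}^kI_j,\qquad B=\max_{0\le u\le\beta}\frac1{M(u)} .
\]
\end{lemma}

The barrier $B$ appears to the first power, as it does in~\eqref{eq:trap}. This is why the two bounds meet.

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Take $\beta\le1$ so small that \eqref{eq:uniq} and Lemma~\ref{lem:high} apply and $\alpha\ge1/2$. Let $B_j$ be defined like $B$, but with the factor $m_j$ omitted. Then $B\le e^\beta B_j$. Given $k$, the variable $B_j$ is independent of $I_j$.

The function $\sum_{l\ne j}\log m_l(u)$ has second derivative in $[0,k/4]$. Choose a grid on $[0,\beta]$ that contains both endpoints, with mesh at most $2/\sqrt k$ and at most $3\sqrt k$ points. The minimum over the grid exceeds the true minimum by at most $1/8$. Summing the bound of Lemma~\ref{lem:high} over the grid gives $\E[B_j^\alpha|k]\le3e^{1/8}\sqrt k$.

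Since $z\mapsto z^\alpha$ is subadditive and $\beta^{2\alpha}\le\beta$, Lemma~\ref{lem:rec} now yields
\begin{equation}
\E[I_v^\alpha\,|\,k]\le2+250\,\beta k^2\,\E I_j^\alpha . \label{eq:mom}
\end{equation}
Decrease $\beta_0$ so that $250\beta_0\sum_kk^2q_k\le1/2$. Induction upwards from the cut shows that $\E I_v^\alpha\le4$ at every level below the root. One more use of~\eqref{eq:mom} gives $\E I_o^\alpha\le A$, uniformly in $L$.

Finally, $\rho_o(2\tau)$ is non-increasing, so $\rho_o(2\tau)\le\min(1,I_o/\tau)\le(I_o/\tau)^\alpha$. Take $L>2\tau$ and average. The bound on $\bar C$ follows from $C_o(0)\le1/4$, and the limit from Theorem~\ref{thm:lower}.
\end{proof}

\section{Logarithmic memory for antisymmetric interactions}

With antisymmetric couplings the Gibbs description is not available, and we work directly with trajectories. The signal of an active hub returns after two steps with a negative sign and a strength of order $\beta k$. It also travels one link further and returns after four steps, with a positive sign and a strength of order $\beta^3k$. For large $k$, both echoes dominate the fluctuations, which are of order $\sqrt k$.

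\begin{theorem}\label{thm:anti}
Let the couplings be antisymmetric and $\gamma>3$. There is $\beta_1>0$, depending only on $(p_k)$, such that the following hold for $0<\beta\le\beta_1$.
\begin{enumerate}
\item[(a)] For a uniformly chosen node $i$ and all large $k$,
\[
\limsup_{N\to\infty}\Prob[\,n_i(2)=n_i(0)\mid k_i=k\,]\le e^{-ck},
\]
where the probability is over the network and the stationary dynamics.
\item[(b)] For all large $\tau$,
\[
\liminf_{N\to\infty}\frac1\tau\sum_{s=0}^{\tau-1}|\bar C_N(2s)|\ge c\,(\log\tau)^{1-\gamma}.
\]
\item[(c)] If also $\nu<1$, the upper limit of the average in (b) is at most $A(\log\tau)^{1-\gamma}$.
\end{enumerate}
\end{theorem}

\subsection{Locking of hubs}

We first prove (a). Let $o$ be a node of degree $k$ whose ball of radius five is a tree. Our estimates are uniform in the configuration $\mathbf n(0)$ and depend only on this ball. As $N\to\infty$, we may therefore average them with the Galton--Watson law.

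\paragraph{Response of one branch}
Let $j$ be a child of $o$, so that $J_{oj}=\eps_j$ and $J_{jo}=-\eps_j$. By parity, $n_j(4)$ depends on the root only through $n_o(1)$ and $n_o(3)$. Let $\tilde U_j^{\sigma\sigma'}$ be the value of $n_j(4)$ when these two inputs are set to $\sigma$ and $\sigma'$. Let $U_j^{\sigma\sigma'}$ be the value obtained with the same inputs and noise when the branch starts from the all-zero state. The field that determines $n_o(5)$ is
\[
H^{\sigma\sigma'}=\sum_j\eps_j\tilde U_j^{\sigma\sigma'},\qquad\text{evaluated at }(\sigma,\sigma')=(n_o(1),n_o(3)).
\]

Changing one input of a node changes its activation probability by at most $\beta/4$. Hence, given the network and $\mathbf n(0)$,
\[
\Prob[\tilde U_j^{\sigma\sigma'}\ne U_j^{\sigma\sigma'}]\le d_j:=\min\{1,(\beta/4)^4W_j\},
\]
where $W_j$ counts the walks of length four from $j$ inside its branch. These events are conditionally independent for different $j$. Such a walk steps down from any given node at most twice. So $\E W_j<\infty$ for $\gamma>3$, and $\E d_j=O(\beta^4)$.

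Let $\mu_{\sigma\sigma'}$ be the mean of $\eps_jU_j^{\sigma\sigma'}$ over branch, signs and noise. Put $\omega=\Phi(\beta)-\frac12$, so that $\omega\sim\beta/4$. We claim that
\begin{equation}
\mu_{00}=0,\qquad\mu_{01}\le-q_0\omega,\qquad|\mu_{11}-\mu_{01}|\le\nu(\beta/4)^3,\qquad\mu_{10}\ge\tfrac12q_0q_1\omega^3. \label{eq:echo}
\end{equation}
The first relation holds because $U_j^{00}$ does not depend on $\eps_j$. For the second, $U_j^{01}$ is non-increasing in $\eps_j$. If $j$ is a leaf, its two values differ with probability $2\omega$. For the third, a change of $\sigma$ must pass to $j$, then to a child of $j$, and then back to $j$.

For the last relation, change $\eps_j$ from $+1$ to $-1$ with everything else fixed. This can only raise $n_j(2)$, and it leaves the grandchildren of $j$ unchanged at time $2$. Each child $l$ of $j$ can then change at time $3$ only in the direction of $J_{lj}$. Since $J_{jl}J_{lj}=-1$, this can only lower $n_j(4)$. Thus $U_j^{10}$ is non-decreasing in $\eps_j$. With probability $q_1q_0$, the node $j$ has a single child and that child is a leaf. In that case each of the three successive changes occurs with conditional probability at least $\omega$. This proves~\eqref{eq:echo}.

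Set $\Delta=q_0q_1\omega^3/8$ and $\eta=q_0\Delta/25$. For small $\beta$,
\[
\mu_{10}\ge4\Delta,\qquad\mu_{01},\mu_{11}\le-4\Delta,\qquad\E d_j\le\eta\le\Delta\le\beta .
\]

\paragraph{Stability of the oscillation}
Fix $\sigma\sigma'\ne00$. By Hoeffding's inequality, $\sum_j\eps_jU_j^{\sigma\sigma'}$ deviates from $k\mu_{\sigma\sigma'}$ by $\Delta k$ in a given direction with probability at most $e^{-\Delta^2k/2}$. The number of $j$ with $\tilde U_j^{\sigma\sigma'}\ne U_j^{\sigma\sigma'}$ is stochastically dominated by a binomial variable with parameters $k$ and $\E d_j$. It exceeds $2\Delta k$ with probability at most $e^{-2\Delta^2k}$.

Outside these events, $H^{\sigma\sigma'}$ has the sign of $\mu_{\sigma\sigma'}$ and modulus at least $\Delta k$. The noise at the root overrides such a field with probability at most $e^{-\beta\Delta k}$.

For a fixed network, let $\pi(\cdot)$ be the stationary probability of a word in the sequence $\dots,n_o(-1),n_o(1),n_o(3),\dots$. Up to terms that vanish as $N\to\infty$, we have shown that
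\begin{equation}
\E\pi(100),\ \E\pi(011),\ \E\pi(111)\le3e^{-\Delta^2k/2}. \label{eq:words}
\end{equation}
In particular $\E\pi(11)\le6e^{-\Delta^2k/2}$. It remains to bound $\pi(00)$.

\paragraph{Escape from the inactive state}
Call the ball \emph{typical} if it satisfies three conditions: the root has $\ell\ge q_0k/2$ children that are leaves, the noise average of $\sum_j\eps_jU_j^{00}$ is at least $-\eta k$, and $\sum_jd_j\le2\eta k$. By Hoeffding's inequality, the ball fails to be typical with probability at most $3e^{-ck}$.

For a typical ball and any $\mathbf n(0)$, the field $H^{00}$ is a sum of independent terms with total mean at least $-3\eta k$. The part that does not come from leaves has variance at most $k/4$. It is therefore within $\sqrt k$ of its mean with probability at least $3/4$.

The leaves contribute a shifted binomial variable with parameters $\ell$ and $1/2$. We use the entropy bound $2^{-\ell}\binom{\ell}{\ell/2+z}\ge e^{-4z^2/\ell}/(\ell+1)$. Since $4\eta<q_0/4$, it shows that this variable exceeds its mean by at least $4\eta k$ with probability at least $\exp(-128\eta^2k/q_0-o(k))$.

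When both events occur and $k$ is large, $H^{00}\ge0$. Such a field activates the root with probability at least $1/2$. Now $128\eta^2/q_0<\Delta^2/4$. Thus, for large $k$ and any history up to time $0$, at least one of $n_o(1),n_o(3),n_o(5)$ equals $1$ with probability at least $e^{-\Delta^2k/4}$. If $n_o(-3)=n_o(-1)=0$, this produces the word $001$ in one of three positions. For typical balls we obtain
\[
\pi(00)\,e^{-\Delta^2k/4}\le3\pi(001)=3\big(\pi(00)-\pi(000)\big)=3\pi(100).
\]
By~\eqref{eq:words}, $\limsup_N\E\pi(00)\le3e^{-ck}+9e^{-\Delta^2k/4}$. This proves (a).

\subsection{Site-averaged auto-covariance}

\paragraph{Lower bound}
Define the alternating average
\[
V_i=\frac1\tau\sum_{s=0}^{\tau-1}(-1)^s\big(n_i(2s)-P_i\big).
\]
Expanding the square gives
\begin{equation}
\E\,\frac1N\sum_i\langle V_i^2\rangle\le\frac2\tau\sum_{s=0}^{\tau-1}|\bar C_N(2s)|. \label{eq:fejer}
\end{equation}
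Let $\tau$ be large and let $k\ge k_*=c^{-1}\log(8\tau)$, with $c$ from (a). By (a), Markov's inequality and the law of large numbers, a node $i$ of degree $k$ has both of the following properties with asymptotic probability at least $1/2$:
\begin{itemize}
\item the stationary probability of $n_i(2)=n_i(0)$ is at most $1/(2\tau)$;
\item at least $q_0k/2$ of its neighbours are leaves.
\end{itemize}
For such a node, the sequence $n_i(0),n_i(2),\dots,n_i(2\tau-2)$ alternates with probability at least $1/2$. When it does, $|V_i|\ge1/4$. Hence $\langle V_i^2\rangle\ge1/32$.

If $j$ is a leaf attached to $i$, then $n_j(t+1)-P_j$ equals $J_{ji}\omega(n_i(t)-P_i)$ plus a martingale difference of variance at most $1/4$. By stationarity,
\[
\langle V_j^2\rangle^{1/2}\ge\omega\langle V_i^2\rangle^{1/2}-\frac1{2\sqrt\tau}\ge\frac\omega8
\]
for large $\tau$. Each leaf has only one neighbour, so no leaf is counted twice. By Fatou's lemma, the lower limit of the left side of~\eqref{eq:fejer} is at least a constant times $\sum_{k\ge k_*}kp_k$. This sum has order $(\log\tau)^{1-\gamma}$, which proves (b).

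\paragraph{Upper bound}
Let $\nu<1$, so that the limiting tree has finite mean size. On a tree with $n$ nodes, every transition probability is at least $\prod_v\Phi(-\beta k_v)\ge2^{-n}e^{-2\beta n}$. Two copies of the dynamics can therefore be made to coincide with probability at least $e^{-2\beta n}$ at each step. For a binary variable, $\rho_i(\tau)$ is the difference between the means of $n_i(\tau)$ given $n_i(0)=1$ and given $n_i(0)=0$. So
\[
|\rho_i(\tau)|\le(1-e^{-2\beta n})^\tau\le e^{-\sqrt\tau}\qquad\text{if }n\le\frac{\log\tau}{4\beta}.
\]

It remains to show that the tree has more than $n$ nodes with probability $O(n^{1-\gamma})$. For fixed $\delta>0$, the expected number of nodes with more than $\delta n$ children is $O(n^{1-\gamma})$. Suppose that there is no such node and the size exceeds $n$. Then the first $n$ offspring numbers in an exploration, each capped at $\delta n$, sum to at least $n$. This sum of independent variables has mean at most $\nu n+O(1)$ and variance $O(n)$. Bennett's inequality bounds the probability by $O(n^{-(1-\nu)/(2\delta)})$, which is negligible for small $\delta$.

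Hence $\limsup_N|\bar C_N(\tau)|\le A(\log\tau)^{1-\gamma}$ for $\tau\ge2$. Averaging over lags proves (c) and completes the proof of Theorem~\ref{thm:anti}. The upper bound did not use the signs of the couplings. Under the assumptions of (c), antisymmetric couplings thus attain the slowest order of decay possible for any assignment of signs.

\subsection{Comparison with the one-time approximation}

Ref.~\cite{tka} compares three closures of the OTA. The closure called C.1 there is that of Ref.~\cite{aurell}, and it treats the state of the removed node as constant in time. On a finite tree its stationary solution is obtained recursively, as follows.

For a node $j$ whose parent $v$ is in state $\sigma$, and for $n\in\{0,1\}$, let $a_n$ be the mean of
\[
\Phi\Big(\beta\Big[J_{jv}\sigma+\sum_{l\text{ child of }j}J_{jl}n_l\Big]\Big),
\]
where the $n_l$ are independent with means $R_l^n$. The message is $R_j^\sigma=a_0/(1+a_0-a_1)$. This is the stationary activation probability of the two-state chain that moves from $n$ to $1$ with probability $a_n$. At the root, the same formula without a parent gives the prediction $P_o^{\rm C.1}$.

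\begin{corollary}
Let the couplings be antisymmetric, $\gamma>3$, $\nu<1$ and $0<\beta\le\beta_1$. For every $\delta>0$,
\[
\liminf_{k\to\infty}\ \liminf_{N\to\infty}\ \Prob\big[P_i-P_i^{\rm C.1}\ge\tfrac16-\delta\ \big|\ k_i=k\big]\ge\tfrac12 .
\]
\end{corollary}

\begin{proof}
With probability tending to one, the component of $i$ is a tree, which we root at $o=i$. Since $2P_o-1=\pi(11)-\pi(00)$, Theorem~\ref{thm:anti}(a) gives $P_o\to1/2$ in probability in the iterated limit.

The messages $R_j^0$ sent to the root do not depend on the signs $\eps_j$. Reversing all these signs therefore replaces the root's $a_0$ by $1-a_0$. So $a_0\le1/2$ with probability at least $1/2$.

The expression $a_0/(1+a_0-a_1)$ increases in both arguments, and $J_{jo}=-\eps_j$. Hence $R_j^1$ is strictly decreasing in $\eps_j$, and $\E[\eps_jR_j^1]<0$. By the law of large numbers, the root's $a_1$ tends to zero in probability. Thus $P_o^{\rm C.1}\le1/3+o(1)$ with probability at least $1/2-o(1)$.
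\end{proof}

\section{Summary and discussion}

We have shown that the short memory seen in the simulations of Ref.~\cite{tka} does not persist in large fat-tailed networks, however strong the noise. For symmetric couplings in the regime~\eqref{eq:uniq}, the mean correlation time is infinite. For $\gamma>3$ and high noise, the Pearson auto-correlation has the exponent~\eqref{eq:alpha}, which is a ratio of two static moments. For antisymmetric couplings, $\gamma>3$ and high noise, the lag-averaged decay is at best logarithmic. For the ensemble of Ref.~\cite{tka} its exact order is then $(\log\tau)^{-3}$.

The contrast between the two symmetry classes is due to the Boolean variables. For Ising spins with zero thresholds on a tree, a time-dependent change of signs maps one class onto the other. Their auto-correlations at lag $2\tau$ then differ only by the factor $(-1)^\tau$.

Our results are asymptotic and are consistent with the data of Ref.~\cite{tka}. With $N=10^4$ and $\gamma=4$ the largest degree is about ten, so the hubs responsible for the tails are absent. Nor does long memory by itself imply that a closure predicts poor marginals. We have proved such a failure for closure C.1 on hubs, and make no claim about closure C.2, which Ref.~\cite{tka} adopts.

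Several cases remain open. We have not determined the exact exponent at low noise or for $2<\gamma\le3$. The decay exponent of the unnormalised covariance is only bracketed between $\alpha$ and $\kappa$, which agree to order $\beta^2$. We have also not treated links whose two directions carry independent signs.

\appendix
\section{Expansion at high noise}\label{app:high}

We prove Lemma~\ref{lem:high}. All limits here are for $\beta\to0$.

\paragraph{Moments of the cavity probability}
A node with $k$ children has $|y|\le\beta k$. On a fixed tree every $P_j$ therefore tends to $1/2$, and $y/\beta\to\frac12\sum_j\eps_j$. Since $\sum_kk^2q_k<\infty$, dominated convergence gives
\[
\E x^2=\frac{\nu\beta^2}{16}+o(\beta^2),\qquad\E|x|^3=o(\beta^2),\qquad\E|x-y/2|=o(\beta^2).
\]
For the last estimate we used $|\tanh(y/2)-y/2|\le y^2\min(1,|y|)$. By~\eqref{eq:pair},
\[
\E y=\nu\,\E\log m(\beta)=\frac{\nu\beta^2}8+o(\beta^2).
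\]
Hence $\E(x+x^2)=\nu\beta^2/8+o(\beta^2)$, and \eqref{eq:ident} gives $1-\alpha=\nu\beta^2/4+o(\beta^2)$.

\paragraph{Sign of the remainder}
For $|\lambda|\le1/2$, $|x|\le1$ and $0\le s\le1$, define
\[
F(\lambda,x,s)=\frac12\sum_{\eps=\pm1}\Big(\frac{1-\eps\lambda}{1+\eps x\lambda}\Big)^s,
\]
so that $\E\,m(u)^{-s}=\E F(\lambda,x,s)$. The function $F$ is analytic near this compact set and even in $\lambda$. Thus
\begin{equation}
F=1+\frac{\lambda^2}2\big[s^2(1+x)^2-s(1-x^2)\big]+\lambda^4G(\lambda,x,s) \label{eq:F}
\end{equation}
with $G$ smooth. At $s=\alpha$ the square bracket has mean exactly zero, by~\eqref{eq:alpha}. It suffices to show that $\E G(\lambda,x,\alpha)<0$.

Direct evaluation at $s=1$, and the binomial series at $x=0$, give
\[
G(\lambda,x,1)=\frac{x^3+x^4}{1-x^2\lambda^2},\qquad G(0,0,s)=\frac{s(s-1)(s-2)(s-3)}{24}.
\]
In particular $\partial_sG(0,0,1)=1/12$. Now $x\to0$ in probability, $\alpha\to1$, and $\partial_sG$ is bounded and uniformly continuous. Uniformly for $0\le\lambda\le\tanh(\beta/2)$, we obtain
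\[
\E G(\lambda,x,\alpha)=\E G(\lambda,x,1)-\int_\alpha^1\E\,\partial_sG(\lambda,x,s)\,ds=-\frac{\nu\beta^2}{48}+o(\beta^2).
\]
This is negative for small $\beta$.

\paragraph{The exponent $\kappa$}
At $s=1$, equations~\eqref{eq:ident} and~\eqref{eq:F} give, uniformly for $0<u\le\beta$,
\[
\Lambda=\lambda^2\big(\nu\beta^2/8+o(\beta^2)\big),\qquad a=e^{-\Lambda}\,\E\,\partial_sF(\lambda,x,1)=\lambda^2\big(\tfrac12+o(1)\big).
\]
Hence $\kappa=1-\Lambda/a=1-\nu\beta^2/4+o(\beta^2)$. \qed

\section{Derivation of the recursion for correlation times}\label{app:rec}

We prove Lemma~\ref{lem:rec}. Recursive bounds on relaxation times for trees appear, for single-site dynamics, in Ref.~\cite{bkmp}. Here we interpolate between the two states of the root, so as to lose only one power of the barrier.

\paragraph{Variational formula}
Consider a finite system with two layers $X,Y$ and positive weights. Let $f$ be a centred function of $X$. We have $\langle g(1-K)g\rangle=\langle\Var(g|Y)\rangle$, so diagonalising $K$ gives the standard formula \cite{kv}
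\begin{equation}
\sum_{\tau\ge0}\langle fK^\tau f\rangle=\sup_g\frac{\Cov(f,g)^2}{\langle\Var(g|Y)\rangle}, \label{eq:var}
\end{equation}
where $g$ ranges over non-constant functions of $X$.

\paragraph{A bound on the local field}
Let $h=\sum_{j=1}^k\eps_jn_j$ with independent Bernoulli variables $n_j$, and write $b_m=\Prob[h=m]$. We claim that
\begin{equation}
\min\{\Prob[h\ge0],\Prob[h\le0]\}\le4\sqrt k\,b_0. \label{eq:cheeger}
\end{equation}
The sequence $(b_m)$ is a shifted convolution of Bernoulli laws. It is therefore log-concave, and its support is an interval. If $b_0=0$, both sides of~\eqref{eq:cheeger} vanish.

Otherwise, let $m$ be a mode. By Chebyshev's inequality, an interval containing at most $3\sqrt k$ integers carries mass at least $3/4$. So $b_m\ge1/(4\sqrt k)$. Log-concavity implies that $\Prob[h\ge l]/b_l$ is non-increasing in $l$. If $m\le0$, this gives $\Prob[h\ge0]/b_0\le1/b_m\le4\sqrt k$. The case $m\ge0$ is symmetric.

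\paragraph{Interpolation between the two states of the root}
Consider the subtree of $v$ with additional field $r$, where $|r|\le\beta$. Write its layers as $X=(n_v,X')$ and $Y$, so that $Y$ contains the children of $v$. Let $p=\langle n_v\rangle$ and $h=\sum_j\eps_jn_j$.

Let $\langle\cdot\rangle_0$ be the law of $(X',Y)$ given $n_v=0$. Let $\langle\cdot\rangle_u$ be this law tilted by $e^{uh}/M(u)$. Then $\langle\cdot\rangle_\beta$ is the law given $n_v=1$. Under $\langle\cdot\rangle_u$ the subtrees of the children are independent, and child $j$ has the additional field $u\eps_j$.

Fix a function $g(X)$, and put $\hat g=\langle g|Y\rangle$ and $D=\langle(g-\hat g)^2\rangle$. Since $\frac{d}{du}\langle\hat g\rangle_u=\Cov_u(h,\hat g)$,
\begin{equation}
\Cov(n_v,g)=\Cov(n_v,g-\hat g)+p(1-p)\int_0^\beta\Cov_u(h,\hat g)\,du. \label{eq:interp}
\end{equation}
The square of the first term on the right is at most $p(1-p)D$.

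Now run the two-layer dynamics for $\langle\cdot\rangle_u$ on the forest with $v$ removed. The subtrees evolve independently, so the auto-covariance of $h$ is the sum of those of the $n_j$. Its sum over even lags is at most $S/4$, where $S=\sum_jI_j$. Applying~\eqref{eq:var} with the layers $Y,X'$ gives
\begin{equation}
\Cov_u(h,\hat g)^2\le\frac S4\,\big\langle\Var_u(\hat g|X')\big\rangle_u . \label{eq:forest}
\end{equation}

\paragraph{Crossing the barrier}
Write $g_\sigma=g(\sigma,X')$ and
\[
\Gamma=\mathbf 1_{h\le0}(g_0-\hat g)^2+\mathbf 1_{h\ge0}(g_1-\hat g)^2 .
\]
For $0\le u\le\beta$ we have $e^{uh}\le1$ when $h\le0$, and $e^{uh}\le e^{\beta h}$ when $h\ge0$. Therefore
\begin{equation}
D=(1-p)\big\langle(g_0-\hat g)^2+e^{r+\beta h}(g_1-\hat g)^2\big\rangle_0\ge(1-p)e^{-\beta}M(u)\langle\Gamma\rangle_u . \label{eq:barrier}
\end{equation}

Condition on $X'$ under $\langle\cdot\rangle_u$. Then $g_0$ and $g_1$ are constants, and the children are independent, so \eqref{eq:cheeger} applies. Let $w=\langle\Gamma|X'\rangle_u$. On the event $h=0$ we have $\Gamma\ge(g_1-g_0)^2/2$, and hence $b_0(g_1-g_0)^2\le2w$. If $\Prob[h\ge0]\le4\sqrt k\,b_0$, then
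\[
\Var_u(\hat g|X')\le\big\langle(\hat g-g_0)^2\big|X'\big\rangle_u\le2w+2\,\Prob[h>0]\,(g_1-g_0)^2\le18\sqrt k\,w .
\]
In the other case of~\eqref{eq:cheeger}, the same bound follows by comparing $\hat g$ with $g_1$.

Combining this with~\eqref{eq:forest} and~\eqref{eq:barrier} gives
\[
\Cov_u(h,\hat g)^2\le\frac{9e^\beta\sqrt k\,B\,S}{2(1-p)}\,D .
\]
Substituting in~\eqref{eq:interp} and using $p\le1$, we obtain
\[
\Cov(n_v,g)^2\le p(1-p)\,D\,\big(2+9e^\beta\beta^2\sqrt k\,B\,S\big).
\]
Since $D=\langle\Var(g|Y)\rangle$ and $9e<25$, formula~\eqref{eq:var} proves Lemma~\ref{lem:rec}. \qed

\end{document}
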